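# An active learning algorithm for bidirectional deterministic finite automata without a centre oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that bidirectional deterministic finite automata (biDFAs) can be learned in polynomial time from membership and equivalence queries alone. The algorithm of Dieck and Verwer needs a third oracle, which tells it from which end of the word each state reads. Our algorithm finds suitable orientations itself. If the smallest biDFA for the target language has $n$ states, then every hypothesis is a biDFA with $O(n^5)$ states, however long the counterexamples are, and the result is minimal for the centre function it defines. We also prove that some loss in size is unavoidable. Unless P = NP, no polynomial-time learner with hypotheses of polynomial size can guarantee a result with at most $n\cdot 2^{(\log n)^{1-\varepsilon}}$ states, even for regular languages over two letters.

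## 1 Introduction

Active learning builds an automaton model of a system by experimenting with it. For deterministic finite automata (DFAs), Angluin's $L^*$ algorithm does this in polynomial time [2]. It asks whether a word belongs to the target language and whether a hypothesis is correct. Both questions concern only the language, so they make sense for a system whose inner workings are hidden.

A bidirectional deterministic finite automaton (biDFA) consumes its input from both ends, and each state is oriented towards the end from which it reads. Such automata recognise all regular languages, as well as languages such as $a^nb^n$ and the palindromes. The position where the two heads meet is called the centre of the word.

Dieck and Verwer extended $L^*$ to biDFAs under the assumption that the teacher also reveals the centre of any word [5]. The centre, however, is not determined by the language, and a hidden system has no way of supplying it. Without that oracle they obtain a nondeterministic algorithm, which guesses the orientations, and a heuristic with no polynomial guarantee. The difficulty is that wrong orientations force the hypothesis to remember what it has read too early. This can require exponentially or even infinitely many states.

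In this paper, we remove the centre oracle. Let $n$ be the least number of states of a biDFA for the target language, over all choices of centres, and let $m\ge 2$ bound the length of the counterexamples. We give a deterministic algorithm that learns a biDFA in time polynomial in $n$, $m$ and the alphabet size, without knowing $n$. Neither the size of its hypotheses nor its number of equivalence queries depends on $m$.

The algorithm never determines the orientations of the target. It explores both directions for a bounded number of steps. If neither exploration closes up, one of them has passed through a state of the target that was not known before. The algorithm then keeps everything it saw, and this can happen only $n$ times.

The result may have more than $n$ states. We show that this cannot be avoided, by proving that biDFA minimisation is NP-hard to approximate within a factor $2^{(\log n)^{1-\varepsilon}}$. The obstacle is purely computational: with unbounded time, polynomially many queries give a biDFA with exactly $n$ states.

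### 1.1 Related work

Biautomata were introduced by Klíma and Polák [9] and generalised by Holzer and Jakobi [7]. Jirásková and Klíma studied the deterministic model used here [8]. Dieck and Verwer gave a Myhill-Nerode theorem relative to a centre function and proved minimisation NP-hard [4]. Nagy gave a related characterisation in terms of prefix-suffix pairs [10], which we call contexts.

The closest work is the learning algorithm of Dieck and Verwer [5], whose Theorems 1 and 2 are compared with ours in Table 1. When a good centre function is available, their algorithm needs far fewer queries.

| | With an oracle for a centre function $c$ [5] | Without a centre oracle |
|---|---|---|
| Running time | polynomial | **polynomial** |
| Equivalence queries | $O(n_c)$ | $\boldsymbol{O(n^6)}$ |
| Membership queries | $O(\lvert\Sigma\rvert n_c^2+n_c\log m)$ | $\boldsymbol{O(\lvert\Sigma\rvert n^{11}+n^6\log m)}$ |
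| States of the result | $n_c$ | $\boldsymbol{O(n^5)}$ |

**Table 1.** Learning biDFAs. Here $n_c\ge n$ is the size of the smallest biDFA with centre function $c$. Bold entries are proved in this paper.

Other learning results for linear languages restrict the order in which the two ends are read. Examples are the even linear languages [12] and the deterministic linear grammars of de la Higuera and Oncina [3]. An unknown reading order also arises for deterministic two-tape automata, which Yokomori learns using nondeterministic hypotheses [13].

We take observation tables from Angluin [2] and the binary search on counterexamples from Rivest and Schapire [11], as adapted to biDFAs in [5]. Our lower bound starts from the minimum monotone satisfying assignment problem [1,6], which we view as a label cut problem in the sense of [14].

## 2 Background

We write $\lambda$ for the empty word and $w^R$ for the reversal of $w$. A *side* is one of $l$ and $r$.

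**Definition 1 (biDFA [4]).** *A biDFA $B=(Q_l,Q_r,\Sigma,\delta,q_\lambda,F)$ has a finite state set $Q$, partitioned into left states $Q_l$ and right states $Q_r$, a transition function $\delta:Q\times\Sigma\to Q$, an initial state $q_\lambda$ and accepting states $F$. In a left state $q$ it removes the first letter $\sigma$ of the remaining input, in a right state the last letter, and it moves to $\delta(q,\sigma)$. It accepts if its state is in $F$ when no input remains.*

Let $L_q$ be the language accepted from $q$. The *centre function* $c_B$ maps a word to the number of its letters that $B$ reads from the left. We write $n(L)$ for the least number of states of a biDFA recognising $L$.

A *context* is a pair of words $\kappa=(u,v)$, with left part $u$, right part $v$ and length $|\kappa|=|u|+|v|$. We put
$$\kappa[w]=uwv,\qquad (u,v)(x,y)=(ux,yv),\qquad \iota=(\lambda,\lambda),$$
so that $(\kappa\mu)[w]=\kappa[\mu[w]]$. We call $\kappa$ a *subcontext* of $\kappa\mu$. For a letter $\sigma$, the contexts $\sigma_l=(\sigma,\lambda)$ and $\sigma_r=(\lambda,\sigma)$ are called *steps*.

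The *residual* of $\kappa$ in a language $K$ is $K/\kappa=\{w\mid\kappa[w]\in K\}$. We have $(K/\kappa)/\mu=K/(\kappa\mu)$, and $L_q/\sigma_d=L_{\delta(q,\sigma)}$ for $q\in Q_d$.

**Definition 2 (Aligned context).** *Let $B$ be a biDFA. The context $\iota$ is aligned and has state $q_\lambda$. If $\kappa$ is aligned with state $q\in Q_d$, then for every letter $\sigma$ the context $\kappa\sigma_d$ is aligned with state $\delta(q,\sigma)$. No other context is aligned.*

Equivalently, $(u,v)$ is aligned if and only if $c_B(uv)=|u|$. Two facts about a biDFA $B$ for $L$ will be used throughout.

* **(A)** If $\kappa$ is aligned with state $q$, then $L/\kappa=L_q$.
* **(B)** The aligned subcontexts of any context $(u,v)$ form a chain. Call the longest one $\mathrm{top}(u,v)$. If its state is a left state, then its left part is $u$. If its state is a right state, then its right part is $v$.

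Fact (A) follows by induction. For (B), run $B$ on $u$ from the left and on $v$ from the right. This run visits exactly the aligned subcontexts, and it stops when the active head has exhausted its word.

Call a finite family of languages *closed* if each member $K$ has a side $d$ such that all $K/\sigma_d$ are members.

**Lemma 1.** *If $L$ belongs to a closed family with $s$ members, then $n(L)\le s$.*

*Proof.* Use the members as states, each with a side as above. Put $\delta(K,\sigma)=K/\sigma_d$, and let $K$ accept if $\lambda\in K$. By induction on the length of the input, state $K$ accepts the language $K$. □

## 3 The algorithm

The teacher answers two kinds of queries about a language $L$. A membership query asks whether a word is in $L$. An equivalence query submits a biDFA and is answered by "yes" or by an arbitrary word on which the biDFA is wrong.

For the analysis, fix a biDFA $B$ for $L$ with $n=n(L)$ states. Unless stated otherwise, alignment refers to $B$ and residuals are taken in $L$. The algorithm cannot test alignment.

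A *$d$-tree with root $\kappa$* is a finite set of contexts, called nodes, that contains $\kappa$ and in which every other node has the form $\mu\sigma_d$ for a node $\mu$. The algorithm rests on the following observation. If one head has run ahead of $B$, then moving the other head produces few residuals until $B$ has caught up.

**Lemma 2.** *For every context $\kappa$ there is a side $d$ with the following property. Every $d$-tree with root $\kappa$ whose nodes have more than $\max(1,n|\kappa|)$ different residuals contains an aligned node other than its root.*

*Proof.* Let $d$ be the side of the state of $\mathrm{top}(\kappa)$. By symmetry assume $d=r$, and write $\kappa=(u,v)$. The tree has at least two nodes, so it contains some $\kappa\sigma_r$. If $\kappa$ is aligned, then so is this node.

It remains to exclude that no node is aligned. We claim that in this case $\mathrm{top}(\mu)$ has a right state for every node $\mu$. This holds for the root. Suppose it holds for $(u,w)$, and let $(u,\sigma w)$ be a node. By (B), $\mathrm{top}(u,w)=(u',w)$ for a prefix $u'$ of $u$. Then $(u',\sigma w)$ is aligned, so $\mathrm{top}(u,\sigma w)$ has right part $\sigma w$. If its state were a left state, its left part would be $u$ and the node would be aligned. This proves the claim.

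Thus for every node $(u,w)$ we can write $u=u'x$ with $(u',w)$ aligned and $x\neq\lambda$. By (A), the residual of the node is $L_q/(x,\lambda)$ for some state $q$. There are at most $n|u|$ pairs $(q,x)$, a contradiction. □

**Phases, rows and trees.** The algorithm runs in phases $N=1,2,\dots$, where $N$ serves as a guess for $n$. Phase $N$ starts from a set $G_N$ of contexts, called *landmarks*. It maintains a subset $G\subseteq G_N$ and a set $E$ of test words with $\lambda\in E$.

The *row* of a context $\kappa$ is $(L/\kappa)\cap E$. It is obtained by membership queries, whose answers are stored. We write $\kappa\sim\mu$ if two contexts have the same row. Contexts with different rows have different residuals.

Each $g\in G$ has an $l$-tree $T(g,l)$ and an $r$-tree $T(g,r)$, both with root $g$. A tree is *full* if it has $N^2+1$ nodes. Algorithm 1 gives the main routine. Its remaining terms are defined below.

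> **input:** membership and equivalence oracles for $L$, alphabet $\Sigma$
> **output:** a biDFA recognising $L$
>
> Set $N\leftarrow1$ and $G_1\leftarrow\{\iota\}$.
>
> 1. **Start a phase.** Set $G\leftarrow G_N$, $E\leftarrow\{\lambda\}$, and $T(g,d)\leftarrow\{g\}$ for all $g\in G$ and both sides $d$.
> 2. **Grow.** While some tree $T=T(g,d)$ with $g\in G$ is not full and there are $\kappa\in T$, $\sigma\in\Sigma$ with $\kappa\sigma_d\not\sim\mu$ for all $\mu\in G\cup T$, insert $\kappa\sigma_d$ into $T$.
> 3. **If every $g\in G$ has a tree that is not full,** build the hypothesis $H$.
>    * (a) If $H$ has an error $(\kappa,w)$ with $w\in E$, select it.
>    * (b) Otherwise submit $H$. On "yes", return $H$. On a counterexample $x$, select the error $(\iota,x)$.
>    * (c) Add the test obtained from the selected error to $E$. Go to 2.
> 4. **Otherwise** choose $g\in G$ with two full trees.
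>    * (a) If $g$ has no shortcut, remove $g$ from $G$. Go to 2.
>    * (b) Choose a shortcut $p$ and compare it with $g$. If the comparison fails, add the resulting test to $E$ and go to 2.
>    * (c) Set $G_{N+1}\leftarrow G_N\cup\{pz\mid z\in Z(g),\ z\ne\iota\}$ and $N\leftarrow N+1$. Go to 1.
>
> **Algorithm 1:** Learning a biDFA from membership and equivalence queries

Within a phase, $E$ only grows and $G$ only shrinks. Step 2 therefore maintains the following invariant.

* **(I)** The nodes of a tree have pairwise different rows, and no node other than the root has the row of a member of $G$.

**The hypothesis.** For each $g\in G$ pick a tree that is not full. For each row occurring in the picked trees, choose one node with that row and one picked tree containing that node. These nodes are the states of $H$, and each has the side of its tree. We will see below that $\iota$ always stays in $G$. We choose it for its own row and make it the initial state.

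Let $\kappa$ be a state with tree $T$ and side $d$. Since step 2 has finished and $T$ is not full, $\kappa\sigma_d$ has the row of a member of $G\cup T$. So exactly one state has this row, and we make it the $\sigma$-successor of $\kappa$. A state accepts if its row contains $\lambda$. Finally, we delete the unreachable states.

**Errors.** An *error* is a pair $(\kappa,w)$ of a state and a word such that the answer of $H$ on $w$, started in $\kappa$, differs from the truth value of $\kappa[w]\in L$. It is processed as in [5,11].

Let $\kappa=\kappa_0,\dots,\kappa_t$ be the states of this run, and let $w=w_0,\dots,w_t=\lambda$ be the remaining inputs. Let $b_i$ be the truth value of $\kappa_i[w_i]\in L$. Then $b_t$ is the answer of $H$, so $b_0\ne b_t$. Binary search finds an $i$ with $b_i\ne b_{i+1}$. If $\sigma_d$ is the step taken from $\kappa_i$, then $\kappa_i[w_i]=(\kappa_i\sigma_d)[w_{i+1}]$. The new test is $w_{i+1}$. It separates $\kappa_i\sigma_d$ from $\kappa_{i+1}$, which had the same row before.

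**Shortcuts.** The bound in Lemma 2 grows with the length of the root, and landmarks may be long. Before creating new landmarks we therefore replace $g$ by a short context.

Form a directed graph whose vertices are the rows of the subcontexts of $g$. Whenever $s$ is a step and $\mu s$ is a subcontext of $g$, draw an edge labelled $s$ from the row of $\mu$ to the row of $\mu s$. Suppose a path with labels $s_1,\dots,s_t$, where $0\le t<N$, leads from the row of $\iota$ to the row of $g$. Then $p=s_1\cdots s_t$ is a *shortcut* of $g$. Breadth-first search finds a shortcut if there is one. The empty path gives a shortcut of $\iota$, so $\iota$ is never removed.

**Comparisons.** Let
$$Z(g)=\{z\mid gz\in T(g,l)\cup T(g,r)\},\qquad Y=G\cup T(g,l)\cup T(g,r).$$
Choose $E'\subseteq E$ with $|E'|<|Y|$ that separates all members of $Y$ with different rows. Such a set is obtained by repeatedly adding a test that splits a class. The *comparison* of $p$ with $g$ succeeds if
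$$(pz)[e]\in L\iff(gz)[e]\in L\qquad\text{for all } z\in Z(g),\ e\in E'.$$

If it fails, we have a word $w=z[e]$ such that exactly one of $p[w]$ and $g[w]$ is in $L$. Let the $i$-th edge of the path come from the subcontexts $\mu_i$ and $\mu_is_i$. Put $\nu_1=\iota$, $\nu_{i+1}=\mu_is_i$ and $\mu_{t+1}=g$. Then $\nu_i\sim\mu_i$ for $1\le i\le t+1$. With $w_i=(s_i\cdots s_t)[w]$ and $w_{t+1}=w$ we have
$$\nu_1[w_1]=p[w],\qquad \mu_i[w_i]=\nu_{i+1}[w_{i+1}]\quad(1\le i\le t),\qquad \mu_{t+1}[w_{t+1}]=g[w].$$
Hence for some $i$ exactly one of $\nu_i[w_i]$ and $\mu_i[w_i]$ is in $L$, and $O(N)$ queries find such an $i$. The new test is $w_i$. It separates two subcontexts of $g$ that had the same row before.

### 3.1 Correctness and running time

We first bound the work within one phase. This does not require the guess $N$ to be large enough. Let $D_N$ be the set of all subcontexts of members of $G_N$.

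**Lemma 3.** *We have $|G_N|\le N^3$ and $|D_N|\le N^4$. In phase $N$, step 3(c) is executed at most $5N^5$ times, at most $N^3$ landmarks are removed, and at most $N^4$ comparisons fail. In particular, every phase ends.*

*Proof.* Phase $N$ adds at most $2N^2$ landmarks. They lie in two trees with $N^2+1$ nodes each and a common root $p=(u,v)$, where $|p|<N$.

Consider a subcontext of a node of the $r$-tree. Its left part is a prefix of $u$. Its right part is a proper suffix of $v$ or the right part of a node. This gives at most $N(N^2+N)\le2N^3$ subcontexts, and the same bound holds for the $l$-tree. The first two claims follow by induction, since $N^3+2N^2\le(N+1)^3$ and $N^4+4N^3\le(N+1)^4$.

Each landmark is removed at most once in a phase. Each failed comparison increases the number of different rows on $D_N$, so at most $N^4$ comparisons fail.

Let $P$ be the set of all contexts that are nodes at some time in the phase, including the roots. At most $2N^5$ insertions take place, so $|P|\le3N^5$. An execution of step 3(c) separates a context $\xi=\kappa_i\sigma_d$ from a state $\kappa_{i+1}\in P$. Here $\kappa_i$ lies in a $d$-tree $T$ that is not full. After the test has been added, there are two cases.

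* If $\xi\sim\mu$ for some $\mu\in G\cup T$, then $\mu$ and $\kappa_{i+1}$ had the same row before and have different rows now. The number of rows on $P$ has increased.
* Otherwise $\xi$ can be inserted into $T$, so the next execution of step 2 makes at least one insertion.

The first case occurs at most $3N^5$ times and the second at most $2N^5$ times. □

Once $N$ is large enough, each completed phase discovers a state of $B$, although the algorithm does not know which new landmark represents it.

**Lemma 4.** *Suppose $N\ge n$ and phase $N$ ends in step 4(c). Then $G_{N+1}$ contains an aligned context whose residual differs from those of all aligned members of $G_N$.*

*Proof.* First, no aligned landmark is removed during the phase. Its aligned subcontexts give a walk from the row of $\iota$ to its own row. By (A), this walk visits at most $n$ different rows. It therefore contains a path with at most $n-1<N$ edges, which is a shortcut.

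Let $g$ and $p$ be the contexts of step 4(c). For each side $d$, the set
$$T'_d=\{pz\mid gz\in T(g,d)\}$$
is a $d$-tree with root $p$. The comparison succeeded, so $pz$ and $gz$ agree on $E'$. By (I) and the choice of $E'$, the $N^2+1$ nodes of $T'_d$ have pairwise different residuals. For the same reason, no node other than $p$ has the residual of a member of $G$.

Since $|p|<N$ and $n\le N$, we have $N^2+1>\max(1,n|p|)$. By Lemma 2, one of $T'_l$ and $T'_r$ contains an aligned node other than $p$. This node belongs to $G_{N+1}$. Its residual differs from that of every aligned member of $G_N$, because all of these are still in $G$. □

**Theorem 1.** *Let $L$ be recognised by a biDFA and let $n=n(L)$. Given only membership and equivalence oracles, Algorithm 1 returns a biDFA $H$ for $L$ within $2n-1$ phases. Every hypothesis has fewer than $32n^5$ states. Moreover, $H$ is minimal among the biDFAs for $L$ with centre function $c_H$.*

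*Proof.* By Lemma 3, every phase ends by returning a hypothesis or in step 4(c). The aligned members of $G_N$ have at least one residual, since $\iota\in G_N$, and at most $n$ residuals by (A). By Lemma 4, the $n$ phases $N=n,\dots,2n-1$ cannot all end in step 4(c). So a hypothesis is returned in a phase $N\le2n-1$, and the teacher has confirmed that it recognises $L$.

The states of a hypothesis come from at most $N^3$ trees with at most $N^2$ nodes each. Their number is at most $N^5<32n^5$.

The returned hypothesis has no error $(\kappa,w)$ with $w\in E$. Thus the language accepted from each state meets $E$ in the row of that state, and different states accept different languages. All states are reachable, so by (A) the contexts aligned for $H$ have as many residuals as $H$ has states. A biDFA for $L$ with the same centre function has the same aligned contexts. By (A) it needs a state for each of these residuals. □

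**Theorem 2.** *Algorithm 1 asks $O(n^6)$ equivalence queries and $O(|\Sigma|n^{11}+n^6\log m)$ membership queries. At every moment, the time it has used is polynomial in $n$, $|\Sigma|$ and the length of the longest counterexample received so far.*

*Proof.* Consider phase $N$. By Lemma 3, it asks at most $5N^5+1$ equivalence queries, and $|E|=O(N^5)$.

Rows are needed only for $D_N$, for the nodes, and for their extensions by one step. These are $O(|\Sigma|N^5)$ contexts, so their rows cost $O(|\Sigma|N^{10})$ queries. There are at most $N^4+1$ comparisons. Each has $|Z(g)|=2N^2+1$ and $|E'|=O(N^3)$, so together they cost $O(N^9)$ queries.

All contexts used have length $O(N^2)$. A test obtained from an error is a factor of a counterexample or of an earlier test. A test obtained from a comparison is at most $N^2+N$ letters longer than an earlier test. Hence all tests have length at most $m+O(N^6)$, and the binary searches cost $O(N^5\log(m+N))$ queries in total.

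Summing over $N<2n$ gives the query bounds. The remaining work consists of table lookups, graph searches and runs of $H$ on objects of the sizes just bounded. The same estimates apply to every initial part of the execution. □

If only queries are counted, the globally minimal size can be reached as well.

**Corollary 1.** *With unbounded computation time, $O(\log m)$ further equivalence queries suffice to find a biDFA for $L$ with exactly $n$ states. Here $m$ also bounds the further counterexamples.*

*Proof.* Let $H$ be the result of Algorithm 1. For $\ell=1,2,4,\dots$, submit a smallest biDFA that agrees with $H$ on all words of length at most $\ell$. It has at most $n$ states. There are finitely many such automata, so one is eventually accepted. Each counterexample is longer than the current $\ell$, which bounds the number of queries. □

## 4 Language theoretical properties

**Language equivalence.** Jirásková and Klíma showed that equivalence with a regular language can be decided efficiently [8]. We need a version that also produces short counterexamples, and include the standard argument.

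**Lemma 5.** *Given a DFA $A$ with $s$ states and a biDFA $H$ with $h$ states, one can in polynomial time either confirm that they are equivalent or find a counterexample of length less than $2hs^2$.*

*Proof.* Say that $w$ witnesses $(q,p,p',\beta)$ if $w$ leads $A$ from $p$ to $p'$ and $\beta$ is the answer of $H$ on $w$ from state $q$. The tuples witnessed by $\lambda$ can be read off directly.

If $q$ is a left state, then $\sigma w$ witnesses $(q,p,p',\beta)$ exactly when $w$ witnesses $(\delta_H(q,\sigma),\delta_A(p,\sigma),p',\beta)$. If $q$ is a right state, then $w\sigma$ witnesses it exactly when $w$ witnesses $(\delta_H(q,\sigma),p,p'',\beta)$ for some $p''$ with $\delta_A(p'',\sigma)=p'$.

Breadth-first search on the $2hs^2$ tuples therefore finds a shortest witness for every tuple that has one. It remains to inspect the tuples in which $q$ and $p$ are initial and $\beta$ disagrees with the acceptance of $p'$. □

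**Minimisation.** Lemma 5 provides a teacher for any language given by a DFA. Our hypotheses have size polynomial in $n(L)\le s$, so its counterexamples have polynomial length. Theorems 1 and 2 then give an approximation algorithm.

**Corollary 2.** *From a DFA for $L$ one can compute in polynomial time a biDFA for $L$ with fewer than $32\,n(L)^5$ states.*

We now show that a nearly linear bound is out of reach. Let $\Phi$ be a formula built from variables by $\wedge$ and $\vee$, with $f\ge2$ occurrences of variables. A set of variables *satisfies* $\Phi$ if making exactly these variables true does. Let $\tau(\Phi)$ be the least size of such a set. We use the following result on the minimum monotone satisfying assignment problem.

> **Fact (Dinur and Safra [6], see also [1]).** For every fixed $0<\varepsilon<1$, it is NP-hard to approximate $\tau(\Phi)$ within a factor $2^{(\log f)^{1-\varepsilon}}$.

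**Lemma 6.** *From $\Phi$ one can construct in polynomial time a DFA over six letters whose language $L$ satisfies $\tau(\Phi)f^4\le n(L)\le C\,\tau(\Phi)f^4$, where $C$ is an absolute constant.*

*Proof.* Write $\tau=\tau(\Phi)$, and name the variables by numbers from $1$ to $f$. Turn $\Phi$ into an acyclic graph with a source and a sink. An occurrence of a variable becomes an edge labelled by that variable, $\wedge$ becomes parallel composition, and $\vee$ becomes series composition. By a *path* we mean one from the source to the sink. By induction on $\Phi$, a set $X$ satisfies $\Phi$ if and only if every path has an edge with label in $X$. Number the edges $0,\dots,f-1$.

Let $W=f^2$, and let $k$ be the least positive integer with $2^k\ge(W+k+1)f^5$. Then $k=O(\log f)$. The alphabet is $\Delta\cup\{\mathtt a,\mathtt b\}$, where $\Delta=\{\mathtt c,\#,0,1\}$. The code of edge $i$ is $\langle i\rangle=\mathtt c^i\#$.

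For $u\in\Delta^*$ containing $\#$, let $i$ be the length of the maximal block of letters $\mathtt c$ directly before the last $\#$. Define $\mathrm{lab}(u)$ as the label of edge $i\bmod f$. If $u$ contains no $\#$, put $\mathrm{lab}(u)=1$. Let $L=L_1\cup L_2$, where
$$L_1=\{\langle i_1\rangle\,y\,\langle i_2\rangle\cdots\langle i_t\rangle\,z\,z^R\,\mathtt b^j\,y^R\mid i_1,\dots,i_t\text{ is a path},\ y,z\in\{0,1\}^k,\ j\ge1\},$$
$$L_2=\{u\,\mathtt a^W\mathtt c^{\mathrm{lab}(u)}\mathtt b^j\mathtt a^W\mathtt b^j\,y\mid u\in\Delta^*,\ 1\le j\le W,\ y\in\{0,1\}^*\}.$$
The language $L_1$ will force the left head to wait on an edge of the path when the right head leaves $\mathtt b^j$. The language $L_2$ then charges for each label at which it waits.

The language $L_2$ has a DFA with $O(W^2)$ states. On $u$ this DFA stores the current label and the length of the final block of letters $\mathtt c$ modulo $f$. Afterwards it stores one counter together with either the label or $j$. Likewise, $L_2$ has a DFA with $O(W^2)$ states that reads from right to left. It first checks $j$, and then stores the exponent of $\mathtt c$ until it has found the last $\#$ of $u$ and counted the block before it.

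A DFA for $L_1$ stores its position in the graph, a counter and at most $2k$ bits. Since $2^k$ is polynomial in $f$, a DFA for $L$ can be built in polynomial time.

*Lower bound.* Let $B$ be a biDFA for $L$ with $s$ states, and let alignment refer to $B$. Since $\tau W^2\le f^5$, we may assume $s<f^5$. For $1\le j\le W$, let $X_j$ consist of the values $\mathrm{lab}(u)$ for all $u\in\Delta^*$ such that $(u,\mathtt b^jy^R)$ is aligned with a right state for some $y\in\{0,1\}^k$. We claim that $X_j$ satisfies $\Phi$. Fix a path $i_1,\dots,i_t$.

Suppose that for every $y\in\{0,1\}^k$ the left part of $\mathrm{top}(\langle i_1\rangle,y^R)$ is a proper prefix $u_y$ of $\langle i_1\rangle$. By (B), all the contexts $(u_y,y^R)$ are then aligned. Those with the same $u_y$ have different residuals, because changing the last $k$ bits of a word in $L_1$ gives a word outside $L$. There are at most $f$ possible prefixes, so $s\ge2^k/f\ge f^5$, a contradiction. We can therefore fix $y$ such that $\mathrm{top}(\langle i_1\rangle,y^R)$ has left part $\langle i_1\rangle$.

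Put $v=\mathtt b^jy^R$ and $U_z=\langle i_1\rangle y\langle i_2\rangle\cdots\langle i_t\rangle z$. Suppose that $\mathrm{top}(U_z,v)$ has a left state for every $z\in\{0,1\}^k$. By (B), it equals $(U_z,v_z)$ for one of the at most $W+k+1$ suffixes $v_z$ of $v$. Those with the same $v_z$ have different residuals, because $U_{z'}z^Rv\in L$ holds exactly when $z'=z$. Thus $s\ge2^k/(W+k+1)\ge f^5$, again a contradiction.

So for some $z$, the context $\mathrm{top}(U_z,v)$ has a right state and equals $(u,v)$ for a prefix $u$ of $U_z$. As $(\langle i_1\rangle,y^R)$ is a subcontext of $(U_z,v)$, the choice of $y$ implies that $u$ begins with $\langle i_1\rangle$. Hence $\mathrm{lab}(u)\in X_j$ labels an edge of the path. This proves the claim, and so $|X_j|\ge\tau$.

For each $j$ and each $x\in X_j$, take a context $(u,\mathtt b^jy^R)$ that witnesses $x\in X_j$. Continue the run of $B$ for $h$ steps, where $1\le h\le W$, always giving the active head the letter $\mathtt a$. This yields an aligned context $(u\mathtt a^{h_1},\mathtt a^{h_2}\mathtt b^jy^R)$ with $h_1+h_2=h$ and $h_2\ge1$. Its residual contains exactly one word that begins with $\mathtt a$, namely
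$$\mathtt a^{W-h_1}\mathtt c^x\mathtt b^j\mathtt a^{W-h_2}.$$
This word determines $x$, $j$ and $h$. By (A), $s\ge W\sum_j|X_j|\ge\tau W^2=\tau f^4$.

*Upper bound.* Let $X$ be a satisfying set of size $\tau$. We give a rule for choosing the next side, and count the residuals of the contexts reached from $\iota$ under this rule. These residuals form a closed family, so Lemma 1 applies.

Call $\kappa$ *live* if $L_1/\kappa\ne\emptyset$. As long as the context is live, proceed in three stages.

1. Read from the left up to and including the first $\#$. Read $k$ letters from each side, alternately and starting on the left. Then read further edge codes from the left, if necessary, until the last complete code has its label in $X$. Every path has such an edge, so this happens at the sink at the latest.
2. Read from the right up to and including the first letter other than $\mathtt b$.
3. Read the remaining edge codes from the left. Then alternate sides, starting on the left.

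If the context ceases to be live in stage 1, read only from the left from then on. If this happens in a later stage, read only from the right. We count using $L/\kappa=L_1/\kappa\cup L_2/\kappa$.

* *Live contexts in stage 1.* The residual in $L_1$ is determined by the last complete edge, if any, and the progress in the current code or in the comparison of $y$, including at most one pending bit. This gives $O(f^2+fk)=O(f^2)$ possibilities. The right part consists of bits and does not affect the residual in $L_2$. The left part is in $\Delta^*$, so that residual has $O(f^2)$ possibilities. The total is $O(W^2)$.
* *Contexts after liveness is lost in stage 1.* The right part is a string of bits, possibly preceded by one other letter. The residual is therefore a left quotient of $L_2$ or of one of the six languages $L_2/\sigma_r$. Each of these is recognised by the DFA for $L_2$ with suitable accepting states. The total is $O(W^2)$.
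* *Contexts $(u,\mathtt b^jy^R)$ in stage 2.* Here $u$ ends in $\#$ or in a bit. The residual is determined by the last edge and by $\min(j,W+1)$. The total is $O(fW)$.
* *Contexts after liveness is lost in stage 2.* The left part $u$ no longer changes, and $L_2/(u,\lambda)$ depends only on $\mathrm{lab}(u)\in X$. Each of these $\tau$ languages is recognised by the right-to-left DFA for $L_2$ with suitable accepting states. They have $O(\tau W^2)$ right quotients in total.
* *Contexts from stage 3 onwards.* The right part ends in $\beta\mathtt b^jy^R$ with a bit $\beta$ and $j\ge1$, so the residual in $L_2$ is empty. The residual in $L_1$ is either empty or determined by the progress in the graph or in $zz^R$, together with at most one pending bit. The total is $O(f^2+k)$.

Altogether there are $O(\tau W^2)=O(\tau f^4)$ residuals. □

**Theorem 3 (Approximate minimisation).** *For every fixed $0<\varepsilon<1$, given a DFA with $s$ states for a language $L\subseteq\{0,1\}^*$, it is NP-hard to approximate $n(L)$ within a factor $2^{(\log s)^{1-\varepsilon}}$.*

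*Proof.* Let $K$ be the language of Lemma 6. Let $\varphi$ encode its six letters by different blocks of three bits, and put $L=\varphi(K)$. A DFA for $L$ with $s=f^{O(1)}$ states can be built in polynomial time. We show that $n(L)=\Theta(n(K))$.

Given a biDFA for $K$, take for each state $q\in Q_d$ the language $\varphi(L_q)$ and its residuals by at most two steps on side $d$. Together with $\emptyset$ these form a closed family. Hence $n(L)\le7n(K)+1$.

Conversely, given a biDFA for $L$, consider the languages
$$K(q,x,y)=\{w\mid x\varphi(w)y\in L_q\}$$
for all states $q$ and all bit strings $x,y$ of length at most three. By letting the automaton consume $x$ and $y$ as far as it can, we may represent each of them so that either $q$ is a left state and $x=\lambda$, or $q$ is a right state and $y=\lambda$. In the first case its residual by $\sigma_l$ is $K(q,\varphi(\sigma),y)$. The second case is symmetric. So the family is closed. It contains $K$, and hence $n(K)\le225\,n(L)$.

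Thus $n(L)=\Theta(\tau(\Phi)f^4)$. An approximation as in the statement would approximate $\tau(\Phi)$ within $2^{O((\log f)^{1-\varepsilon})}$. For large $f$ this is less than $2^{(\log f)^{1-\varepsilon/2}}$, so the Fact applies. □

**Corollary 3.** *Let $0<\varepsilon<1$. Suppose a deterministic algorithm learns biDFAs for the regular languages over $\{0,1\}$ from membership and equivalence queries, in time polynomial in $n=n(L)$ and $m$, and all its hypotheses are biDFAs of size polynomial in $n$. If its result always has at most $n\cdot2^{(\log n)^{1-\varepsilon}}$ states, then P = NP.*

*Proof.* Given a DFA with $s$ states, run the learner against the teacher of Lemma 5. Since $n\le s$, all hypotheses and all counterexamples have size polynomial in $s$. The simulation therefore takes polynomial time. The size of the result approximates $n$ within the factor of Theorem 3. □

The condition on intermediate hypotheses prevents a learner from gaining time by provoking very long counterexamples. Algorithm 1 satisfies it.

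## 5 Discussion

A centre oracle is not needed to learn biDFAs in polynomial time. The two queries of Angluin's model suffice, every hypothesis can be a biDFA, and the cost can be measured against the globally smallest automaton. What is lost, unless P = NP, is the ability to come close to that automaton's size.

A gap remains between the upper bound $O(n^5)$ and the lower bound $n\cdot2^{(\log n)^{1-\varepsilon}}$. The exponent five comes from $O(n)$ phases, $O(n^2)$ new landmarks per phase and $O(n^2)$ nodes per tree. Locating the aligned node of Lemma 2 more precisely would reduce it.

Our results are theoretical. We have not implemented the algorithm, and its worst-case query bounds are too large for direct use. It would be interesting to see whether the orientation heuristic of [5] can be combined with landmarks so that it keeps its observed speed and gains a polynomial guarantee.
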